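# NONPARAMETRIC REGRESSION WITH INTEGRATED ERRORS: SHARP SMOOTHNESS THRESHOLDS FOR FRACTIONAL BROWNIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by the problem of spurious regression, we ask when a regression function of Hölder smoothness $s$ can be recovered at the design points, up to a constant, if the $d$ regressors and the errors are independent stochastic trends, both normalized to be of order one. The regressors converge to a fractional Brownian motion with Hurst index $H\in(0,1)$, the errors are a linear process integrated to order $\delta\geqslant1$, and $H$, $\delta$, $s$ are known. We find two explicit thresholds $s_u\leqslant s_c$, which vanish exactly when $Hd\leqslant2$. Uniformly consistent estimators and shrinking confidence bands exist if $s\geqslant s_u$. They exist conditionally on the design if $s\geqslant s_c$. Both conditions are also necessary when the design is exactly a sampled fractional Brownian motion and the linear process has innovations with finite Fisher information and no spectral zero. In that case, for $s_u\leqslant s<s_c$, valid shrinking bands exist, but the worst conditional coverage of every such band tends to zero.

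*AMS subject classification:* 62G08, 62G15, 62M10, 60G22.

*Keywords:* Confidence bands, fractional integration, near self-intersections, nonparametric estimation, spurious regression.

## 1 Introduction

Let $(X_t,Y_t)$, $0\leqslant t\leqslant n$, be a triangular array of observations in $\mathbb R^d\times\mathbb R$ satisfying

$$Y_t=m(X_t)+u_t. \tag{1}$$

For $v\in[0,1]$ write $X(v)=X_{\lfloor nv\rfloor}$, and define $Y(v)$ and $u(v)$ in the same way. We suppose that $X(\cdot)$ converges in law to a fractional Brownian motion $B$ with Hurst index $H$. This is the usual behaviour of a series integrated of order $H+1/2$ after division by $n^H$; see Davydov (1970). The noise is a linear process, integrated to order $\delta\geqslant1$ and likewise normalized:

$$u_t=n^{1/2-\delta}\sum_{j=0}^{t-1}\psi_j(\delta)e_{t-j},\qquad e_t=\sum_{i=0}^\infty\lambda_i\epsilon_{t-i}, \tag{2}$$

where $(1-z)^{-\delta}=\sum_j\psi_j(\delta)z^j$. Both terms in (1) are then trends of the same size. The problem is to separate them, that is, to estimate

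$$\theta_t=m(X_t)-m(X_0),\qquad 1\leqslant t\leqslant n.$$

De Gooijer, Gannoun and Larramendy studied kernel estimators and confidence bands for (1) with a stationary scalar design and $u_t=e_t$. In their simulations the coverage deteriorates as the errors approach a unit root. In their first example they deal with persistent data by a kernel regression of $\Delta Y_t=Y_t-Y_{t-1}$ on $\Delta X_t$. Such a regression does not estimate the relation between the levels unless $m$ is affine. Its value at the origin is nevertheless informative: whenever the regressors return to an earlier position, the change in $Y$ is a change in the noise.

Our estimator applies this remark at many lags. For $I=(v,v']$ put $\Delta_IX=X(v')-X(v)$, and let $\varphi_I$ be the $N(0,|I|^{2H}\mathbf I_d)$ density. Fix $b\in(0,1]$ and let $\tau_k=2^{-k}$. An interval has *level* $k$ if $0\leqslant v\leqslant b-2\tau_k$ and $\tau_k\leqslant|I|\leqslant2\tau_k$. On these intervals define

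$$\mu_k(dI)=\frac{dv\,dv'}{\tau_k|I|},\qquad w_I=\frac{K_{r_k}(\Delta_IX)}{\varphi_I(\Delta_IX)},$$

where $K$ is a kernel, $K_r(y)=r^{-d}K(y/r)$, and $r_k$ is a bandwidth. Let $\ell$ be the largest integer strictly below the smoothness $s$. We estimate $u(b)$ by

$$\hat u_k=\int w_I\Big\{\Delta_IY-\sum_{1\leqslant|\alpha|\leqslant\ell}\hat m_\alpha(v)\frac{(\Delta_IX)^\alpha}{\alpha!}\Big\}\mu_k(dI). \tag{3}$$

Here $\hat m_\alpha(v)$ is a pilot estimator of $\partial^\alpha m(X(v))$, defined in Section 3 and not needed if $s\leqslant1$. Finally, for a large integer $N$, we estimate $\theta_{\lfloor nb\rfloor}$ by

$$\hat\theta(b)=Y(b)-Y(0)-\sum_{k=N}^{N^2}\omega_k\hat u_k,\qquad \omega_k=k^{-1}\Big/\sum_{j=N}^{N^2}j^{-1}. \tag{4}$$

Most earlier work allows a stochastic trend in only one term of (1). Yang (2001) obtained minimax rates for independent design points and dependent errors. Linton and Mammen (2008) allowed a unit root in the errors when the regressor is stationary. Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009) treated a recurrent nonstationary regressor with stationary errors. Trends in both terms lead to the spurious regressions of Granger and Newbold (1974), and Phillips (2009) showed that their symptoms extend to kernel estimators for integrated and fractionally integrated series. Positive results are available for models that are linear in the integrated regressors; see Sun, Hsiao and Li (2011) and Wang, Phillips and Tu (2024). The work closest in aim to ours is that of Datta and Stein (2026), who determined when a linear slope between two Gaussian fields can be estimated under infill sampling.

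In this paper we answer the corresponding nonparametric question for time series. For the fractional Brownian design we obtain necessary and sufficient conditions for all $d\geqslant1$, $0<H<1$, $\delta\geqslant1$ and $s>0$, including every boundary case. The sufficient conditions require no recurrence, and they hold for any design that converges to $B$. The answer depends on whether inference is conditional on the design, although the design is ancillary.

Several ideas we use come from elsewhere. Covariate-matched differences appear in Müller, Schick and Wefelmeyer (2003). Our least favourable functions are related to the functions of Whitney (1935) and Norton (1989), which vary along an arc of critical points. The exponent $1/(2H)$ in (5) below also occurs in sufficient conditions for the convergence of Riemann sums along $B$ (Matsuda and Perkowski, 2024). A conflict between conditioning and consistency was found in another model by Robins and Ritov (1997).

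Section 2 lists the assumptions and states the results. Section 3 contains the lemmas and the proofs, and Section 4 works out two examples.

## 2 Assumptions and statement of main results

*Assumptions on the stochastic process:*

**(H.1)** $X(\cdot)$ converges in law in the Skorokhod space to $B$, whose $d$ coordinates are independent standard fractional Brownian motions with index $H\in(0,1)$.

**(H.2)** For given $s,L>0$, $m$ belongs to the class $\mathcal M$ of $\ell$ times differentiable functions on $\mathbb R^d$ such that $|\partial^\alpha m|\leqslant L$ for $1\leqslant|\alpha|\leqslant\ell$ and $|\partial^\alpha m(x)-\partial^\alpha m(y)|\leqslant L|x-y|^{s-\ell}$ for $|\alpha|=\ell$.

**(H.3)** The design is independent of $\{\epsilon_t\}$.

**(H.4)** In (2), $\delta\geqslant1$, $\sum|\lambda_i|<\infty$, and the $\epsilon_t$ are i.i.d. with mean zero and finite variance.

Put

$$\kappa=d-2/H,\qquad\gamma=\min(2\delta-2,1),\qquad\nu=\min(H,1-H).$$

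The path of $B$ has double points exactly when $\kappa<0$; see Talagrand (1998). If $\kappa\leqslant0$, set $s_c=s_u=0$. If $\kappa>0$, set

$$s_c=\frac1{H+\gamma/\kappa},\qquad s_u=\min\Big\{\frac1{2H},\ \frac{1+\gamma}2\,s_c\Big\}. \tag{5}$$

The next two conditions only specify the estimator used when $s\geqslant s_u$. They do not restrict the model.

*Assumption on the kernel:*

**(K.1)** $K$ is infinitely differentiable, is supported in the unit ball and has integral one. Its moments of orders $1,\dots,M-1$ vanish, where $M\geqslant s+2/\nu$.

*Assumption on the bandwidths:*

**(M.1)** $r_k=a\tau_k^\beta$ with $0<a\leqslant1$, where

- (i) $\beta=\max(H,1/s)$ if $\kappa\leqslant0$;
- (ii) $\beta=1/s_c$ if $\kappa>0$ and either $s\geqslant s_c$ or $s_u\leqslant s<1/(2H)$;
- (iii) $\beta=H$ and $a=1$ if $\kappa>0$ and $1/(2H)\leqslant s<s_c$.

With the loss $\mathcal L=\min(1,\max_t|\hat\theta_t-\theta_t|)$, the unconditional and conditional minimax risks are

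$$\mathcal R_n^u=\inf_{\hat\theta}\sup_{m\in\mathcal M}E(\mathcal L),\qquad \mathcal R_n^c=\inf_{\hat\theta}E\sup_{m\in\mathcal M}E(\mathcal L\mid X).$$

Here $X$ denotes the whole design, and outer expectations are used where needed. Clearly $\mathcal R_n^u\leqslant\mathcal R_n^c$.

**Theorem 1.** *Suppose (H.1)–(H.4) hold. If $s\geqslant s_u$, then $\mathcal R_n^u\to0$. If $s\geqslant s_c$, then $\mathcal R_n^c\to0$.*

Neither condition can be weakened.

**Theorem 2.** *In addition to (H.1)–(H.4), suppose that*

- *(C.1) $X_t=B(t/n)$;*
- *(C.2) $\epsilon_t$ has an absolutely continuous density with finite Fisher information, and $\sum\lambda_iz^i\neq0$ for $|z|=1$.*

*Then there is an almost surely finite random variable $A=A(B)$ such that, for every $n$, every $\eta>0$ and every estimator $T$,*

- *(a) if $s<s_u$, then $\inf_{m\in\mathcal M}P(|T-\theta_n|\leqslant\eta)\leqslant E\min(1,A\sqrt\eta)$;*
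- *(b) if $s<s_c$, then $\inf_{m\in\mathcal M}P(|T-\theta_n|\leqslant\eta\mid X)\leqslant A\sqrt\eta$ almost surely.*

*Consequently, $\mathcal R_n^u\to0$ if and only if $s\geqslant s_u$, and $\mathcal R_n^c\to0$ if and only if $s\geqslant s_c$.*

By a *shrinking band* we mean intervals $\hat\theta_t\pm\eta_n$, $1\leqslant t\leqslant n$, with nonrandom $\eta_n\to0$. Its coverage is the probability that all the $\theta_t$ are covered, and "minimal" refers to the infimum over $\mathcal M$.

**Corollary 1.** *Suppose (H.1)–(H.4) hold. If $s\geqslant s_u$, some shrinking band has minimal coverage tending to one. If $s\geqslant s_c$, some shrinking band has minimal conditional coverage, given $X$, tending to one in probability.*

*Suppose also (C.1) and (C.2). If $s<s_u$, the minimal coverage of every shrinking band tends to zero. If $s<s_c$, its minimal conditional coverage tends to zero almost surely.*

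The following count explains (5) informally. The design makes about $\tau^{-1}(r/\tau^H)^\kappa$ distinct returns to within distance $r$ after a time of order $\tau$. Each gives a difference quotient of the noise, of size $\tau^{(\gamma-1)/2}$. To keep their average bounded we need about $\tau^{\gamma-1}$ returns, which means $r\geqslant\tau^{1/s_c}$. Each quotient also contains a Taylor remainder of size $r^s/\tau$. For a given design these remainders may all have the same sign, which leads to $s_c$. For a given $m$ they are almost uncorrelated, which leads to $s_u$.

Our results concern consistency, with $H$, $\delta$, $s$ and $L$ known. We do not determine rates of convergence, and we do not treat $\delta<1$.

## 3 Some intermediate results

Throughout, $C$ and $c$ are positive constants that do not depend on $n$, $m$, the levels, or the tuning constants $a$, $N$ and $h$ (introduced below). A subscript indicates an additional dependence. The Taylor remainder is

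$$R_m(x,y)=m(x+y)-\sum_{|\alpha|\leqslant\ell}\partial^\alpha m(x)y^\alpha/\alpha!,$$

so that $|R_m(x,y)|\leqslant C|y|^s$. We have $r_k\leqslant\tau_k^H$ in all cases. The total mass of $\mu_k$ is at most $1/\tau_k$. Also $\mu_k\{I:x\in I\}\leqslant1$, with equality for $2\tau_k\leqslant x\leqslant b-2\tau_k$.

We start with the noise. Let $\sigma(x)=x^\gamma$ if $\delta\neq3/2$, and $\sigma(x)=x\log(e/x)$ if $\delta=3/2$.

**Lemma 1.** *Under (H.4), for $1/n\leqslant x\leqslant1$,*

$$\max_t\sum_{t':\,|t'-t|\leqslant nx}|E(\Delta u_t\Delta u_{t'})|\leqslant Cn^{-1}\sigma(x). \tag{6}$$

*In particular, for all real $c_1,\dots,c_n$,*

$$E\Big(\sum_tc_t\Delta u_t\Big)^2\leqslant Cn^{-1}\sum_tc_t^2. \tag{7}$$

**Proof.** We have $\Delta u_t=n^{1/2-\delta}\sum_{j<t}\psi_j(\delta-1)e_{t-j}$. Hence

$$|E(\Delta u_t\Delta u_{t'})|\leqslant\sum_i|E(e_0e_i)|\,\bar c(t'-t-i),$$

where $\bar c(i)=n^{1-2\delta}\sum\psi_j(\delta-1)\psi_{j+i}(\delta-1)$ and the sum is over $0\leqslant j,j+i<n$. If $\delta=1$, then $\bar c(i)=n^{-1}1\{i=0\}$. If $\delta>1$, then $0\leqslant\psi_j(\delta-1)\leqslant C(1+j)^{\delta-2}$. For $|i|<n$ this bounds $\bar c(i)$ by a constant times

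$$n^{1-2\delta}(1+|i|)^{2\delta-3},\qquad n^{-2}\log\frac{en}{1+|i|},\qquad n^{-2},$$

according as $\delta<3/2$, $\delta=3/2$ or $\delta>3/2$. So the sum of $\bar c$ over any $2\lfloor nx\rfloor+1$ consecutive integers is at most $Cn^{-1}\sigma(x)$. Since $\sum_i|E(e_0e_i)|<\infty$, (6) follows. With $x=1$ it bounds the absolute row sums of the covariance matrix, which gives (7). □

Next we define the pilot estimators for $s>1$. Let $0<h<1$, $0\leqslant v\leqslant1-h$ and $q=\lceil h^{-sH/(1-H)}\rceil$. For $0\leqslant i\leqslant q$ put

$$v_i=v+ih/q,\qquad z_i=h^{-H}\{X(v_i)-X(v)\}.$$

Let $\mathbf p(z)$ be the vector of monomials $z^\alpha$, $1\leqslant|\alpha|\leqslant\ell$. Regress $Y(v_i)-Y(v_{i-1})$ on $\mathbf p(z_i)-\mathbf p(z_{i-1})$ by least squares, and let $\Gamma$ be the Gram matrix. Define $\hat m_\alpha(v)$ as $\alpha!\,h^{-|\alpha|H}$ times the coefficient of $z^\alpha$, truncated to $[-L,L]$. If $\Gamma$ is singular, put $\hat m_\alpha(v)=0$.

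**Lemma 2.** *Under (H.1)–(H.4), for $1\leqslant|\alpha|\leqslant\ell$,*

$$\lim_{h\to0}\ \sup_v\ \limsup_{n\to\infty}E\sup_{m\in\mathcal M}E\{|\hat m_\alpha(v)-\partial^\alpha m(X(v))|\mid X\}=0.$$

**Proof.** Put $Q=\sum|z_i-z_{i-1}|^2$. Since $|\nabla_yR_m(x,y)|\leqslant C|y|^{s-1}$, the increments of $R_m(X(v),h^Hz_i)$ have Euclidean norm at most $Ch^{sH}\max_i|z_i|^{s-1}Q^{1/2}$. Using (7) for the noise, we see that for $n\geqslant q$ the conditional expectation is at most

$$\min\Big[2L,\ Ch^{-\ell H}\|\Gamma^{-1}\|^{1/2}\big\{h^{sH}\max_i|z_i|^{s-1}Q^{1/2}+q^{-1/2}\big\}\Big], \tag{8}$$

with $\|\Gamma^{-1}\|=\infty$ if $\Gamma$ is singular. This is a bounded continuous function of $(z_i)$. By (H.1) and self-similarity, its expectation converges to the one obtained with $z_i=B(i/q)$, whatever $v$ is.

For these $z_i$, the ergodic theorem for fractional Gaussian noise gives, for each $x\in[0,1]$,

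$$q^{2H-1}\sum_{i\leqslant qx}(z_i-z_{i-1})(z_i-z_{i-1})^\top\xrightarrow{p}x\,\mathbf I_d\qquad(q\to\infty).$$

As $B$ is continuous, it follows that

$$q^{2H-1}Q\xrightarrow{p}d,\qquad q^{2H-1}\Gamma\xrightarrow{p}\int_0^1\nabla\mathbf p(B(x))\nabla\mathbf p(B(x))^\top dx.$$

If the last matrix were singular, a nonzero polynomial of degree less than $\ell$ would vanish on the path. This has probability zero, because the values of $B$ at distinct positive times have a joint density. Thus (8) is $O_p\{h^{-\ell H}(h^{sH}+q^{H-1})\}=O_p(h^{(s-\ell)H})$. Bounded convergence completes the proof. □

In the remaining lemmas, $X(\cdot)$ is replaced by $B$. Write $Z_I=\Delta_IB/|I|^H$, and let $\rho(I,J)$ be the correlation between the first coordinates of $Z_I$ and $Z_J$. We use the local nondeterminism of a scalar fractional Brownian motion $B_1$ (Pitt, 1978). In terms of increments, it states that

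$$Var\Big(\sum_ic_iB_1(x_i)\Big)\geqslant c\,c_1^2\min_{i>1}|x_i-x_1|^{2H}\qquad\text{if }\sum_ic_i=0. \tag{9}$$

**Lemma 3.**

*(a) $|\rho(I,J)|\leqslant C\{|I|/\max(|J|,\mathrm{dist}(I,J))\}^\nu$.*

*(b) The correlation matrix of the increments of $B_1$ over at most three adjacent intervals has smallest eigenvalue at least $c$.*

*(c) Let $|I|,|J|\in[\tau,2\tau]$, and let $D$ be the larger of the distances between their left endpoints and between their right endpoints. Then $1-\rho^2(I,J)\geqslant c\min(1,D/\tau)^{2H}$.*

**Proof.** (a) We may assume that the maximum exceeds $|I|$. By the covariance formula for $B_1$, the covariance of the two increments is at most $|I|^{2H}$ in absolute value if $H\leqslant1/2$, and at most $C|I||J|^{2H-1}$ if $H>1/2$. This settles the case $|J|\geqslant\mathrm{dist}(I,J)$. Otherwise use the bound $C|I||J|\,\mathrm{dist}(I,J)^{2H-2}$.

(b) By (9), each normalized increment has conditional variance at least $c$ given the earlier ones. So the determinant is bounded below, while the eigenvalues are at most 3.

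(c) One endpoint of $I$ is at distance at least $\min(D,\tau)/2$ from both endpoints of $J$. Otherwise, since both lengths are at least $\tau$, the two left endpoints and the two right endpoints would be closer than this, contradicting the definition of $D$. Apply (9) at that endpoint to $\Delta_IB_1-x\Delta_JB_1$, and minimize over $x$. □

Put $V_k=(\tau_k^H/r_k)^\kappa$ if $\kappa>0$, and $V_k=\log(e\tau_k^H/r_k)$ if $\kappa\leqslant0$.

**Lemma 4.** *Under (K.1) and (M.1):*

*(a) $E(w_I)=1$ and $E|w_I|\leqslant C$. For intervals of any levels with $|\rho(I,J)|\leqslant1/2$, we have $|Cov(w_I,w_J)|\leqslant C|\rho(I,J)|$.*

*(b) For $I$ of level $k$ and fixed $\Lambda\geqslant0$,*

$$\int_{\mathrm{dist}(I,J)\leqslant\Lambda\tau_k}E|w_Iw_J|\,\mu_k(dJ)\leqslant C_\Lambda V_k.$$

**Proof.** (a) The first two statements hold because $\varphi_I$ is the density of $\Delta_IB$. The weights vanish unless $|Z_I|,|Z_J|\leqslant1$. On that set, the joint density of $(Z_I,Z_J)$ divided by the product of the marginals is $1+O(|\rho|)$. This gives the third statement.

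(b) Put $\bar r=r_k/\tau_k^H$. Then $|w_J|\leqslant C\bar r^{-d}1\{|Z_J|\leqslant\bar r\}$. Conditioning on $Z_I$ and using Lemma 3(c),

$$E|w_Iw_J|\leqslant C\min\{\bar r^{-d},(1-\rho^2)^{-d/2}\}\leqslant C\{\bar r+\min(1,D/\tau_k)^H\}^{-d}.$$

The measure $\mu_k$ has density at most $\tau_k^{-2}$ in the two endpoints. Hence the integral is at most $C_\Lambda+C\int_0^1(\bar r+x^H)^{-d}x\,dx\leqslant C_\Lambda V_k$. □

For $I=(v,v']$ let $F_I=w_IR_m(B(v),\Delta_IB)$. The next lemma shows that these variables are almost uncorrelated for each fixed $m$. It is the reason why $s_u$ can be smaller than $s_c$.

**Lemma 5.** *Under (H.2), (K.1) and (M.1) there is a constant $\Lambda_0\geqslant1$ with the following property. Let $I$ have level $k$ and $J$ level $j$. Suppose that $I$ is at distance at least $\Lambda\tau_k$ from $0$ and from both endpoints of $J$, where $\Lambda\geqslant\Lambda_0$. Then*

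$$|E(F_IF_J)|\leqslant Cr_k^sr_j^s\Lambda^{-2}.$$

**Proof.** Let $x_1,x_2$ be the endpoints of $J$. For $x_0\in\{v,v'\}$ let $\mathcal G_{x_0}$ be the $\sigma$-field generated by $B(x_0),B(x_1),B(x_2)$. The variable $F_J$ is measurable with respect to it.

This $\sigma$-field is also generated by the increments over the adjacent intervals with endpoints $0,x_0,x_1,x_2$. Each of these intervals has length at least $\Lambda\tau_k$, or lies at distance at least $\Lambda\tau_k$ from $I$. By Lemma 3(a) and (b), the conditional law of $Z_I$ is $N(\varrho\zeta,(1-\varrho^2)\mathbf I_d)$, where $\zeta$ is a standard normal linear combination of the conditioning vectors and $0\leqslant\varrho\leqslant C\Lambda^{-\nu}$. Choose $\Lambda_0$ so that $\varrho\leqslant1/2$.

The conditional density of $\Delta_IB$ is therefore $\varphi_IG_{x_0}$, where, with $z=y/|I|^H$,

$$G_{x_0}(y)=(1-\varrho^2)^{-d/2}\exp\Big\{\frac{2\varrho z^\top\zeta-\varrho^2|z|^2-\varrho^2|\zeta|^2}{2(1-\varrho^2)}\Big\}.$$

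Put $\varsigma=\tau_k^H\Lambda^\nu\geqslant r_k$. As $G_{x_0}$ depends on $y$ only through $\varrho z$,

$$|\partial^\alpha G_{x_0}(y)|\leqslant C\varsigma^{-|\alpha|}e^{C|\zeta|},\qquad|y|\leqslant r_k,\quad|\alpha|\leqslant M.$$

Let $\Psi$ be a $\mathcal G_{x_0}$-measurable function with $|\partial^\alpha\Psi(y)|\leqslant C\varsigma^{s-|\alpha|}$ on the same range. Taylor's formula and (K.1) give

$$E\{w_I\Psi(\Delta_IB)\mid\mathcal G_{x_0}\}=\int K_{r_k}\Psi G_{x_0}=\Psi(0)G_{x_0}(0)+O(r_k^s\Lambda^{-2}e^{C|\zeta|}), \tag{10}$$

because $\varsigma^s(r_k/\varsigma)^M\leqslant r_k^s\Lambda^{-\nu(M-s)}\leqslant r_k^s\Lambda^{-2}$.

Now write $m=m_1+m_2$ with $m_1=m*K_\varsigma$. By (H.2) and (K.1),

$$|\partial^\alpha m_2|\leqslant C\varsigma^{s-|\alpha|}\quad(|\alpha|\leqslant\ell),\qquad|\partial^\alpha m_1|\leqslant C\varsigma^{s-|\alpha|}\quad(\ell<|\alpha|\leqslant M).$$

We have $R_m(B(v),\Delta_IB)=m_2(B(v'))+\Psi(\Delta_IB)$, where

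$$\Psi(y)=R_{m_1}(B(v),y)-\sum_{|\alpha|\leqslant\ell}\partial^\alpha m_2(B(v))y^\alpha/\alpha!.$$

This $\Psi$ satisfies the required bounds, and $\Psi(0)=-m_2(B(v))$. Apply (10) with $x_0=v'$ to the constant function $m_2(B(v'))$, and with $x_0=v$ to $\Psi$. The leading terms contribute

$$E\{F_Jm_2(B(v'))G_{v'}(0)\}-E\{F_Jm_2(B(v))G_v(0)\}$$

to $E(F_IF_J)$. By Bayes' formula, weighting by $G_{x_0}(0)$ amounts to passing to the Gaussian conditional law given $\Delta_IB=0$. Under that law $B(v)=B(v')$, so the two terms cancel.

Finally, $E(e^{C|\zeta|}\mid Z_J)\leqslant C$ when $|Z_J|\leqslant1$. Hence $E(|F_J|e^{C|\zeta|})\leqslant Cr_j^sE|w_J|\leqslant Cr_j^s$, which bounds the remainders. □

The last three lemmas serve for Theorem 2. For $0<r\leqslant1$, split $[0,1]$ into $\lceil r^{-1/H}\rceil$ closed *cells* of equal length. For $r^{1/H}\leqslant\tau\leqslant1$, let $\mathcal N(r,\tau)$ be the number of pairs of cells that contain times $x$ and $x'$, respectively, with

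$$\tau/2<x'-x\leqslant\tau,\qquad|B(x')-B(x)|\leqslant r.$$

**Lemma 6.** $E\,\mathcal N(r,\tau)\leqslant C\tau^{-1}(r/\tau^H)^\kappa$.

**Proof.** There are at most $C\tau r^{-2/H}$ candidate pairs. It suffices to show that each is counted with probability at most $C(r/\tau^H)^d$, and for this we may assume that $r/\tau^H$ is small. The left endpoints of the two cells are then at least $\tau/4$ apart. Let $Z$ be the increment of $B$ between them.

In each cell, regress the increments of $B$ from the left endpoint on $Z$. The regression coefficients are at most $Cr/\tau^H\leqslant1/4$ in absolute value. The supremum $\Omega$ of the norms of the residuals is independent of $Z$, and $E(\Omega^d)\leqslant Cr^d$ by self-similarity. If the pair is counted, then $|Z|\leqslant r+|Z|/2+2\Omega$. The density of $Z$ is at most $C\tau^{-Hd}$, so this event has probability at most $C\tau^{-Hd}E(r+\Omega)^d$. □

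From now on, $A$ denotes an almost surely finite function of $B$ that does not depend on $n$ and may change from line to line. We construct a trend that is smooth enough to be absorbed by the noise and is also a regular function of the design.

**Lemma 7.** *Let $\kappa>0$ and $0<p<s_c$. Almost surely there is $f:\mathbb R\to[0,1]$, vanishing outside $(0,1)$, whose Fourier transform satisfies*

$$\int|y|^{2\delta-2}|\hat f(y)|^2dy<\infty, \tag{11}$$

*and for which $g(x)=\int_0^xf$ satisfies $g(1)\geqslant1/5$ and*

$$|g(x')-g(x)|\leqslant A|B(x')-B(x)|^p,\qquad x,x'\in[0,1]. \tag{12}$$

**Proof.** Let $0<a_0<1$. For $\tau=1,1/2,1/4,\dots$, call the convex hull of each pair of cells counted in $\mathcal N(a_0\tau^{1/p},\tau)$ a *bad* interval. Its length is at most $3\tau$. Since $(1/p-H)\kappa>\gamma$, Lemma 6 gives

$$E\sum_{I\text{ bad}}|I|^{1-\gamma}\leqslant Ca_0^\kappa\sum_\tau\tau^{(1/p-H)\kappa-\gamma}\leqslant C_pa_0^\kappa.$$

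So almost surely the sum on the left is less than $1/10$ for some $a_0\in\{1/2,1/4,\dots\}$. Fix the largest such $a_0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For each bad $I$, let $\chi_I$ be the trapezoidal function equal to one on $I$ and to zero outside the concentric interval of length $3|I|$. Put

$$f=\chi\,(1-\sup_I\chi_I),$$

where an empty supremum is zero. Then $g(1)\geqslant1/2-3/10$.

Let $\tau/2<x'-x\leqslant\tau$. If $|B(x')-B(x)|\leqslant a_0\tau^{1/p}$, then $[x,x']$ lies in a bad interval and $g(x')=g(x)$. Otherwise $|g(x')-g(x)|\leqslant\tau\leqslant a_0^{-p}|B(x')-B(x)|^p$. This proves (12).

If $\delta=1$, (11) is obvious. If $\delta\geqslant3/2$, then $\gamma=1$, so there is no bad interval and $f=\chi$. If $1<\delta<3/2$, the integral in (11) is a constant multiple of

$$[f]^2=\iint\frac{|f(x)-f(x')|^2}{|x-x'|^{1+\gamma}}\,dx\,dx'.$$

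By scaling, $[\sup_I\chi_I]^2\leqslant\sum_I[\chi_I]^2=C\sum_I|I|^{1-\gamma}<\infty$. Hence $[f]\leqslant[\chi]+[\sup_I\chi_I]<\infty$. □

Let $\phi$ be the tensor product cardinal B-spline of degree $\ell+2$. For $j\geqslant0$ and $i\in\mathbb Z^d$, put $\phi_{ji}(y)=\phi(2^jy-i)$, and let the cube $Q_{ji}$ be its support. These functions are nonnegative, and $\sum_i\phi_{ji}=1$. They satisfy the refinement relation $\phi_{j-1,i'}=\sum_i\pi_{ii'}\phi_{ji}$, where $\pi_{ii'}\geqslant0$, $\sum_{i'}\pi_{ii'}=1$, and $\pi_{ii'}>0$ only if $Q_{ji}\subset Q_{j-1,i'}$. Bounding derivatives level by level shows that, for each $s'>s$ and a small enough $c_0>0$,

$$|c_{ji}|\leqslant c_02^{-js'}\ \text{ for all }j,i\quad\Longrightarrow\quad\sum_{j,i}c_{ji}\phi_{ji}\in\mathcal M. \tag{13}$$

**Lemma 8.** *For $g$ as in Lemma 7 there are, almost surely, coefficients $c_{ji}$ such that*

*(a) $g(x)=\sum_{j,i}c_{ji}\phi_{ji}(B(x))$ for all $x\in[0,1]$;*

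*(b) $|c_{ji}|\leqslant A2^{-jp}$;*

*(c) $\sum_{j,i}2^{2js'}c_{ji}^2<\infty$ whenever $2s'<\min\{1/H,\ \kappa+p(1-H\kappa)\}$.*

**Proof.** If the path does not visit $Q_{ji}$, put $c_{ji}=0$. Otherwise let $x_{ji}$ be the time of the first visit, and put

$$c_{0i}=g(x_{0i}),\qquad c_{ji}=g(x_{ji})-\sum_{i'}\pi_{ii'}g(x_{j-1,i'})\quad(j\geqslant1).$$

Every cube with $\pi_{ii'}>0$ contains $Q_{ji}$ and so is visited. On the path, the sum of the levels $0,\dots,j$ telescopes to $\sum_ig(x_{ji})\phi_{ji}(B(x))$. This tends to $g(x)$ by (12), which proves (a).

Let $o_{ji}$ be the oscillation of $g$ over the times at which the path is in $Q_{ji}$, with $o_{ji}=0$ for unvisited cubes. Then $|c_{ji}|\leqslant\sum_{i'}\pi_{ii'}o_{j-1,i'}$. By (12) this gives (b). It also gives $\sum_ic_{ji}^2\leqslant C\sum_io_{j-1,i}^2$.

Each level has finitely many visited cubes, so for (c) we may assume that their diameter $r=C2^{-j}$ is at most one. The modulus of continuity of $B$ is at most $Ax^H\log^{1/2}(e/x)$. Hence, during one cell, the path meets at most $Aj^d$ cubes of level $j$.

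Classify the cubes by the time between their first and last visits. At most $Aj^dr^{-1/H}$ cubes are visited, and if this time is at most $r^{1/H}$, then $o_{ji}\leqslant r^{1/H}$. If it lies in $(\tau/2,\tau]$ for a dyadic $\tau\geqslant r^{1/H}$, then $o_{ji}\leqslant A\min(\tau,r^p)$, and there are at most $Aj^d\mathcal N(r,\tau)$ such cubes. Thus $\sum_io_{ji}^2\leqslant Aj^dS_j$, where

$$S_j=r^{1/H}+\sum_\tau\min(\tau,r^p)^2\mathcal N(r,\tau).$$

On $[r^{1/H},1]$, the function $\min(\tau,r^p)^2\tau^{-1-H\kappa}r^\kappa$ is largest at $\tau=r^{1/H}$ or at $\tau=r^p$. By Lemma 6,

$$E(S_j)\leqslant Cj\{r^{1/H}+r^{\kappa+p(1-H\kappa)}\}.$$

Therefore $\sum_j2^{2js'}j^dS_j$ has finite expectation, and (c) follows. □

We can now prove the results of Section 2.

**Proof of Theorem 1.** Fix $b$, $a$, $N$ and $h\leqslant\tau_{N^2}$, and let $n\geqslant1/\tau_{N^2}$. From (3) and (4),

$$\theta_{\lfloor nb\rfloor}-\hat\theta(b)=\sum_k\omega_k(U_k+D_k+P_k),$$

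where $P_k$ is the error caused by the pilot estimators and

$$U_k=\sum_{1\leqslant t\leqslant nb}\{W_k(t/n)-1\}\Delta u_t,\qquad W_k(x)=\int_{I\ni x}w_I\,\mu_k(dI),$$

$$D_k=\int w_IR_m(X(v),\Delta_IX)\,\mu_k(dI).$$

*Step 1: reductions.* For fixed $a$ and $N$ the weights are bounded. By Lemma 2 and bounded convergence, $E\sup_mE(|P_k|\mid X)\to0$ when first $n\to\infty$ and then $h\to0$.

By Skorokhod's representation and (H.3), we may assume that $X(\cdot)\to B$ uniformly almost surely, with the noise independent of all these paths. The functions $K_{r_k}/\varphi_I$ are uniformly Lipschitz with compact support. The functions $R_m$, $m\in\mathcal M$, are bounded and uniformly equicontinuous on $\mathbb R^d\times\{|y|\leqslant2\}$. So replacing $X(\cdot)$ by $B$ changes $W_k(x)$ and $D_k$ by bounded amounts that tend to zero, uniformly in $x$ and $m$. By (7), the change in $U_k$ tends to zero in mean square. We make this replacement from now on.

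*Step 2: the noise.* Let $\bar U_k=\sum_t\{W_k(t/n)-EW_k(t/n)\}\Delta u_t$. We have $0\leqslant EW_k\leqslant1$, and $EW_k=1$ on $[2\tau_k,b-2\tau_k]$. Hence $E(U_k-\bar U_k)^2\leqslant C\tau_k$ by (7). By independence,

$$E(\bar U_k\bar U_j)=\sum_{t,t'}Cov\{W_k(t/n),W_j(t'/n)\}\,E(\Delta u_t\Delta u_{t'}).$$

If $j=k$, the covariance is at most $CV_k$ in absolute value by Lemma 4(b). By Lemmas 3(a) and 4(a), it is at most $C$ once $|t-t'|/n$ exceeds a fixed multiple of $\tau_k$. Lemma 1 therefore gives

$$E(\bar U_k^2)\leqslant C\{1+\sigma(\tau_k)V_k\}\leqslant C_ak.$$

The last inequality holds because $V_k\leqslant C_ak$ in case (i) of (M.1), $V_k=a^{-\kappa}\tau_k^{-\gamma}$ in case (ii), and $V_k=1$ in case (iii).

If $|k-j|$ exceeds a fixed constant, Lemmas 3(a), 4(a) and 1 give $|E(\bar U_k\bar U_j)|\leqslant C2^{-\nu|k-j|}$. For the other pairs we use the Cauchy–Schwarz inequality. Since $\sum_kk\omega_k^2\leqslant1/\log N$,

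$$E\Big(\sum_k\omega_kU_k\Big)^2\leqslant C_a/\log N. \tag{14}$$

This term does not depend on $m$.

*Step 3: the remainders when $s\geqslant s_c$.* We are in case (i) or (ii), and $\beta s\geqslant1$. By Lemma 4(a),

$$E\sup_m|D_k|\leqslant Cr_k^s/\tau_k\leqslant Ca^s. \tag{15}$$

*Step 4: the remainders when $s_u\leqslant s<s_c$.* Suppose first that $s<1/(2H)$, so that we are in case (ii). Write $E(D_k^2)=\iint E(F_IF_J)\,\mu_k(dI)\mu_k(dJ)$. For pairs at distance at most $\Lambda_0\tau_k$, use Lemma 4(b). For the others, use Lemma 5 with the later interval in the role of $I$. This gives

$$\sup_mE(D_k^2)\leqslant Cr_k^{2s}V_k/\tau_k=Ca^{2s-\kappa}\tau_k^{2s/s_c-1-\gamma}\leqslant Ca^{2s-\kappa}, \tag{16}$$

because here $2s\geqslant2s_u=(1+\gamma)s_c$. The inequality $(1+\gamma)s_c<1/H$ implies $H\kappa<1$. Hence $2s\geqslant\kappa(1+\gamma)/(H\kappa+\gamma)>\kappa$, and the exponent of $a$ in (16) is positive.

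Suppose next that $s\geqslant1/(2H)$, which is case (iii). The weights are now bounded by $C$, and $r_k^s\leqslant\tau_k^{1/2}$. Let $I$ have level $k$ and $J$ level $j\leqslant k$. Let $\Lambda\tau_k$ be the distance from $I$ to the set formed by $0$ and the endpoints of $J$. By Lemma 5 and the trivial bound,

$$|E(F_IF_J)|\leqslant C(\tau_k\tau_j)^{1/2}\min(1,\Lambda^{-2}).$$

For fixed $J$, the last factor has $\mu_k$-integral at most $C$. Integrating over $J$ gives $|E(D_kD_j)|\leqslant C(\tau_k/\tau_j)^{1/2}$. Hence

$$\sup_mE\Big(\sum_k\omega_kD_k\Big)^2\leqslant C\sum_k\omega_k^2\leqslant C/\log N. \tag{17}$$

*Step 5: conclusion.* Fix an integer $n_0$. Put $\hat\theta_t=\hat\theta(b)$, where $b$ is the point of $\{1/n_0,2/n_0,\dots,1\}$ nearest to $t/n$. By (H.2),

$$|\theta_t-\theta_{\lfloor nb\rfloor}|\leqslant C\sup_{|v-v'|\leqslant1/n_0}|X(v)-X(v')|^{\min(s,1)}.$$

By (H.1), this is small in probability for large $n_0$ and $n$. Choose in turn $n_0$ large, $a$ small (except in case (iii)), $N$ large and $h$ small.

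If $s\geqslant s_c$, then Step 1, (14) and (15) make $\limsup_nE\sup_mE(\mathcal L\mid X)$ arbitrarily small. If $s_u\leqslant s<s_c$, then Step 1, (14) and either (16) or (17) do the same for $\limsup_n\sup_mE(\mathcal L)$. □

**Proof of Theorem 2.** In both parts $\kappa>0$. We use the following standard fact (cf. Shepp, 1965). If an i.i.d. sequence with finite Fisher information $\mathcal I$ is shifted by $x\in\ell^2$, its law changes by at most $\mathcal I^{1/2}\|x\|_2$ in total variation. Indeed, the squared Hellinger distance is at most $\mathcal Ix_i^2/4$ in coordinate $i$, and it is subadditive over products.

We first absorb the function $g$ of Lemma 7 into the noise. Let $\Delta^\delta$ denote the fractional difference, and recall that $g=0$ on $(-\infty,0]$. Put $e_t^*=n^{\delta-1/2}\Delta^\delta g(t/n)$ for $1\leqslant t\leqslant n$, and $e_t^*=0$ otherwise. Substituting $e^*$ for $e$ in (2) gives $u_t=g(t/n)$. With $Sf(x)=f(x-1/n)$,

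$$\Delta^\delta g(t/n)=\int_{(t-1)/n}^{t/n}(1-S)^{\delta-1}f(x)\,dx.$$

The Fourier multiplier of $(1-S)^{\delta-1}$ has modulus at most $|y/n|^{\delta-1}$. By the Cauchy–Schwarz inequality, Plancherel's theorem and (11), $\|e^*\|_2\leqslant A$ for all $n$. By (C.2) the filter is boundedly invertible on $\ell^2(\mathbb Z)$. Hence $e_t^*=\sum_i\lambda_i\epsilon_{t-i}^*$ for a sequence with $\|\epsilon^*\|_2\leqslant A$.

Next we put a prior on $\mathcal M$. Its coordinates $\xi$ are independent of $(B,\epsilon)$ and i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$, which has finite Fisher information.

For (a), choose $s<s'<s_u$. Since $\kappa+s_c(1-H\kappa)=(1+\gamma)s_c$, there is $p<s_c$ for which Lemma 8(c) applies to $s'$. Put

$$m_\xi=c_0\sum_{j,i}2^{-js'}\xi_{ji}\phi_{ji},\qquad\xi_{ji}^*=c_0^{-1}2^{js'}c_{ji}.$$

By (13), $m_\xi\in\mathcal M$. This prior does not depend on $B$, and $\|\xi^*\|_2\leqslant A$.

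For (b), choose $s<p<s_c$. By Lemma 8(b) and (13), there is $c_B>0$, depending on $B$, such that $m_\xi=c_B\,\xi\sum_{j,i}c_{ji}\phi_{ji}\in\mathcal M$ for every scalar $\xi\in[-1,1]$. Put $\xi^*=1/c_B$.

In both cases, Lemma 8(a) gives $m_{\xi+z\xi^*}(B(x))=m_\xi(B(x))+zg(x)$. Given $B$, consider the shift

$$(\xi,\epsilon)\mapsto(\xi+z\xi^*,\ \epsilon-z\epsilon^*).$$

It leaves all the observations unchanged and adds $zg(1)$ to $\theta_n$. It changes the law of $(\xi,\epsilon)$ by at most $A|z|$ in total variation. So, under the prior,

$$P(|T-\theta_n|\leqslant\eta\mid B)\leqslant P(|T-\theta_n-zg(1)|\leqslant\eta\mid B)+A|z|.$$

Average over $z\in[0,\sqrt\eta]$. As $g(1)\geqslant1/5$, the right-hand side averages to at most $(10+A)\sqrt\eta$. An infimum over $\mathcal M$ is at most the prior mean, which proves (b). In (a) the prior is independent of $B$, so we may first take the expectation over $B$.

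For small fixed $\eta$, (a) and (b) bound $\mathcal R_n^u$ and $\mathcal R_n^c$, respectively, away from zero. Together with Theorem 1, this gives the last assertion. □

**Proof of Corollary 1.** Let $\mathcal R_n$ be the relevant minimax risk. Take an estimator with risk at most $\mathcal R_n+1/n$, and put $\eta_n=(\mathcal R_n+1/n)^{1/2}$. The positive statements follow from Theorem 1 and Markov's inequality. The negative ones follow from Theorem 2 with $T=\hat\theta_n$ and $\eta=\eta_n$. □

## 4 Examples

In this section (C.1) and (C.2) hold. For the first example, let the regressors be Gaussian random walks, so that $H=1/2$. Table 1 gives the thresholds.

*Table 1: The pairs $(s_u,s_c)$ for $H=1/2$.*

| Order of the errors | $d\leqslant4$ | $d=5$ | $d=6$ | $d=7$ | $d\to\infty$ |
|---|---|---|---|---|---|
| $\delta=1$ | (0, 0) | (1, 2) | (1, 2) | (1, 2) | (1, 2) |
| $\delta=5/4$ | (0, 0) | (3/4, 1) | (1, 4/3) | (1, 3/2) | (1, 2) |
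| $\delta\geqslant3/2$ | (0, 0) | (2/3, 2/3) | (1, 1) | (1, 6/5) | (1, 2) |

For noise of a given size, greater persistence never raises a threshold, because a smoother noise path can be reconstructed from fewer returns of the design.

When $\delta=s=1$ the normalization plays no role, since the Lipschitz class is invariant under $m\mapsto n^{-1/2}m(n^{1/2}\,\cdot)$. Consider then a fixed Lipschitz class, an unnormalized random walk design and unnormalized unit root errors. The estimator $Y_t-Y_0$ has maximal error of order $\sqrt n$. By Theorems 1 and 2, an error $o_p(\sqrt n)$ can be attained uniformly over the class in every dimension. It can be attained uniformly and conditionally on the design if and only if $d\leqslant4$. This classical setting requires the boundary cases $s=s_u$ and $\kappa=0$.

For the second example, take $s=2$, which corresponds to the smoothness assumed by De Gooijer, Gannoun and Larramendy, and let $\delta=1$. Uniformly consistent estimation is impossible exactly when $H<1/4$ and $d>2/H$. Conditionally on the design, it is impossible exactly when $H<1/2$ and $d>2/H$. For instance, with seven regressors and $H=0.3$, a valid shrinking band exists, but every shrinking band has minimal conditional coverage tending to zero. With one or two regressors we always have $Hd<2$, so the relation between the levels can be recovered for every $s>0$ and every $\delta\geqslant1$.

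## References

Datta, A. and Stein, M.L. (2026). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. *Ann. Statist.* 54, 2406-2431.

Davydov, Yu.A. (1970). The invariance principle for stationary processes. *Theory Probab. Appl.* 15, 487-498.

De Gooijer, J.G., Gannoun, A. and Larramendy, I. Nonparametric regression with serially correlated errors. University of Amsterdam and Université Montpellier II.

Granger, C.W.J. and Newbold, P. (1974). Spurious regressions in econometrics. *J. Econometrics* 2, 111-120.

Karlsen, H.A., Myklebust, T. and Tjøstheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. *Ann. Statist.* 35, 252-299.

Linton, O.B. and Mammen, E. (2008). Nonparametric transformation to white noise. *J. Econometrics* 142, 241-264.

Matsuda, T. and Perkowski, N. (2024). An extension of the stochastic sewing lemma and applications to fractional stochastic calculus. *Forum Math. Sigma* 12, e52.

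Müller, U.U., Schick, A. and Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. *Statistics* 37, 179-188.

Norton, A. (1989). Functions not constant on fractal quasi-arcs of critical points. *Proc. Amer. Math. Soc.* 106, 397-405.

Phillips, P.C.B. (2009). Local limit theory and spurious nonparametric regression. *Econometric Theory* 25, 1466-1497.

Pitt, L.D. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27, 309-330.

Robins, J.M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* 16, 285-319.

Shepp, L.A. (1965). Distinguishing a sequence of random variables from a translate of itself. *Ann. Math. Statist.* 36, 1107-1112.

Sun, Y., Hsiao, C. and Li, Q. (2011). Measuring correlations of integrated but not cointegrated variables: a semiparametric approach. *J. Econometrics* 164, 252-267.

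Talagrand, M. (1998). Multiple points of trajectories of multiparameter fractional Brownian motion. *Probab. Theory Related Fields* 112, 545-563.

Wang, Q. and Phillips, P.C.B. (2009). Structural nonparametric cointegrating regression. *Econometrica* 77, 1901-1948.

Wang, Y., Phillips, P.C.B. and Tu, Y. (2024). Limit theory and inference in non-cointegrated functional coefficient regression. Cowles Foundation Discussion Paper No. 2399.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1, 514-517.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* 7, 633-655.
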